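# Minimax estimation of distributions of order statistics when only some components are measured exactly

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The maximum entropy distribution of an ordered vector with given marginals has a density of product form. Butucea, Delmas, Dutfoy and Fischer estimate such densities on the ordered simplex of $[0,1]^d$ at the univariate rate $n^{-2r/(2r+1)}$, when the log-factors have integer Sobolev regularity $r>d$ and all components are measured exactly. We determine how far this result extends when some components, but not all, carry errors. The dimension is fixed and the regularity assumption is kept.

Let $k$ be the largest distance in rank from a component to the nearest exact one. For independent Gaussian errors we prove the minimax lower bound $N^{-2r/(2r+2k+1)}$ in Kullback-Leibler divergence, where $N$ is $n/\log n$, $n$ or $n\log n$ according to the positions of the exact components. We construct an estimator which attains this bound for all conditionally centred errors with bounded conditional variance, without knowing their law. A single exact component therefore yields a polynomial rate in Gaussian deconvolution. With no exact component, or with the components sampled separately, the rate is at best logarithmic.

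## 1 INTRODUCTION

The inputs of a reliability study are seldom measured with equal precision. One dimension of a flaw may be directly accessible, while another is known only through a noisy inspection device. When such quantities are ordered, a precise value for one of them restricts the others. An engineer who has to choose the instruments needs to know what this is worth for estimating the joint distribution.

We study this question for the maximum entropy distributions of order statistics of Butucea, Delmas, Dutfoy & Fischer (2015, 2018a). Their densities are products of univariate functions on $\{x_1\le\dots\le x_d\}$. For $d=2$ this is the random truncation model (Woodroofe 1985). Extending the method of Barron & Sheu (1991), Butucea et al. (2015) obtain a rate whose exponent is free of $d$, and Butucea et al. (2018b) attain it adaptively. Both results require exact data. In their application, the authors of the first paper set aside 341 of their 539 observations, which are affected by measurement error and by a detection threshold.

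Deconvolution theory suggests that noisy observations are of little use. For densities of finite smoothness, Gaussian errors lead to logarithmic rates (Carroll & Hall 1988, Fan 1991), even on a compact support (Meister 2007). Comte & Lacour (2013) treat errors which differ between components. Gassiat, Le Corff & Lehéricy (2022) show that dependence between components can replace knowledge of the error law, again with logarithmic rates. Cho, Luo & Xiao (2024) prove identifiability in a different model, where repeated noisy measurements of one variable are sorted.

We show that the product form and the ordering give polynomial rates as soon as one component is exact. Information passes from this component to the others, and each step in rank costs one derivative. Our lower bound shows that this loss cannot be avoided. Our upper bound matches it, including the logarithmic factors.

Two classical ideas lie behind the proofs. The first is that a distribution is determined by its mean residual life (Hall & Wellner 1981); see also Ferguson (1967) for characterizations by the regression of adjacent order statistics. We iterate this inversion along the vector. The second comes from interval censoring with two inspection times, where close pairs of times produce a logarithmic gain (Groeneboom & Wellner 1992, Birgé 1999).

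Section 2 describes the model and Section 3 states the results. The lower bounds are proved in Section 4 and the estimator is built in Section 5. Section 6 draws the consequences for the choice of measurements.

## 2 MAXIMUM ENTROPY DISTRIBUTIONS OBSERVED WITH ERROR

Fix integers $r>d\ge2$ and constants $\kappa,\sigma>0$. Let $I=[0,1]$, $\triangle_l=\{x\in I^l:x_1\le\dots\le x_l\}$ and $\triangle=\triangle_d$. The Sobolev space $W_r^2$ on $I$ has norm $\|u\|_r=(\sum_{e=0}^r\int|u^{(e)}|^2)^{1/2}$. We denote by $\mathcal K$ the set of probability densities

$$f(x)=\exp\Big(\sum_{i=1}^d\ell_i(x_i)-\mathrm a_0\Big)\mathbf 1_\triangle(x),\qquad \|\ell_i\|_r\le\kappa .$$

Let $X$ have density $f\in\mathcal K$, and let $J\subset\{1,\dots,d\}$ be the known set of exact components. We observe $n$ independent copies $Y^1,\dots,Y^n$ of the vector $Y$ given by

$$Y_j=X_j\quad(j\in J),\qquad Y_i=X_i+\varepsilon_i\quad(i\notin J).$$

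The components of $Y$ keep their labels and need not be ordered. We use two assumptions on the errors, the first being a special case of the second.

**(G)** The $\varepsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $X$.

**(C)** $\mathbb E[\varepsilon_i\mid X]=0$ and $\mathbb E[\varepsilon_i^2\mid X]\le\sigma^2$ for all $i\notin J$.

The loss is $D(f\|\hat f)=\int f\log(f/\hat f)$. We put $q_i(t)=t^{i-1}(1-t)^{d-i}$, which is proportional to the $i$-th marginal of the Lebesgue measure on $\triangle$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d,r,\kappa,\sigma$. The reflection $x\mapsto(1-x_d,\dots,1-x_1)$ preserves $\mathcal K$ and reverses the ranks.

## 3 MINIMAX RATES OF CONVERGENCE

Suppose that $\emptyset\ne J\ne\{1,\dots,d\}$, and set

$$k_i=\min_{j\in J}|i-j|,\qquad k=\max_i k_i .$$

We call $i\notin J$ a *midpoint* if both $i-k_i$ and $i+k_i$ belong to $J$. Define

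$$\mathfrak r_n=N^{-\frac{2r}{2r+2k+1}},\qquad
N=\begin{cases} n\log n&\text{if every $i$ with $k_i=k$ is a midpoint},\\ n/\log n&\text{if $k=1$ and $\{1,d\}\not\subset J$},\\ n&\text{otherwise.}\end{cases}$$

The first two cases are disjoint, since $1$ and $d$ are never midpoints.

**Theorem 3.1.** *Assume $\emptyset\ne J\ne\{1,\dots,d\}$ and (G). There is $c>0$ such that, for $n$ large enough, every density estimator $\hat f_n$ satisfies*

$$\sup_{f\in\mathcal K}\mathbb P_f\big(D(f\|\hat f_n)\ge c\,\mathfrak r_n\big)\ge1/8 .$$

**Theorem 3.2.** *Assume $\emptyset\ne J\ne\{1,\dots,d\}$. There are a constant $C$ and an estimator $\hat f_n$ of product form, depending on $d,r,\kappa,J$ but not on the error law, such that for $n$ large enough and all errors satisfying (C),*

$$\sup_{f\in\mathcal K}\mathbb E_f\,D(f\|\hat f_n)\le C\,\mathfrak r_n .$$

Thus $\mathfrak r_n$ is the minimax rate under (G), in probability and in expectation. The next result shows that a polynomial rate needs both an exact component and joint observations.

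**Proposition 3.3.** *Assume (G). Suppose either that $J=\emptyset$, or that $J\ne\{1,\dots,d\}$ and the data consist of $d$ independent samples of size $n$, one from each $Y_i$. Then the conclusion of Theorem 3.1 holds with $(\log\log n/\log n)^{2r}$ in place of $\mathfrak r_n$.*

*Remark 3.4.* The two logarithms have different origins. A midpoint is located precisely when the two exact components around it happen to be close, and every dyadic scale of their gap contributes the same information. The loss for a noisy extreme component comes from a corner of $\triangle$, where every dyadic scale contributes the same risk.

## 4 PROOFS OF THE LOWER BOUNDS

Assumption (G) holds throughout this section. We write $\mathbb E_*$ for expectation under the uniform density $f_*=d!\mathbf 1_\triangle$, and $\gamma>0$ for a sufficiently small constant. Since $W_r^2$ is a Banach algebra, $\|\log(1+u)\|_r\lesssim\|u\|_r$ when $\|u\|_r$ is small.

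Fix a non-zero $g\in C_c^\infty((0,1))$ orthogonal to the polynomials of degree less than $d$. For $B=[s,s+h]$, put $g_B(t)=g((t-s)/h)$.

### 4.1 *Reduction to a hypercube*

Let $\mathsf H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$. We use a weighted form of Assouad's lemma (Tsybakov 2009, Chapter 2).

**Lemma 4.1.** *Let $f_\omega\in\mathcal K$ for $\omega\in\{0,1\}^M$, with $\mathsf H^2(f_\omega,f_{\omega'})\ge\sum_m s_m|\omega_m-\omega'_m|$ and $s_m>0$. Suppose that the laws of one observation are at squared Hellinger distance at most $1/(4n)$ whenever $\omega,\omega'$ differ in one entry. Then for every estimator there is $\omega$ such that $D(f_\omega\|\hat f_n)\ge\sum_m s_m/32$ with probability at least $1/8$.*

*Proof.* Let $f_{\hat\omega}$ be closest to $\hat f_n$ for $\mathsf H$. Put $Z=\sum s_m|\hat\omega_m-\omega_m|$ and $s=\sum s_m$. Then $Z\le4\mathsf H^2(f_\omega,\hat f_n)\le4D(f_\omega\|\hat f_n)$. Neighbouring laws of the sample are at total variation distance at most $1/2$, so the average of $\mathbb E_\omega Z$ over $\omega$ is at least $s/4$. As $Z\le s$, some $\omega$ has $\mathbb P_\omega(Z\ge s/8)\ge1/8$. ∎

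### 4.2 *Information carried by a local perturbation*

**Lemma 4.2.** *Let $J\neq\emptyset$, $i\notin J$, and let $B\subset[1/4,3/4]$ be an interval of length $h$. Then*

$$\mathbb E_*\big[\mathbb E_*[g_B(X_i)\mid Y]^2\big]\lesssim\begin{cases}h^{2k_i+1}\log(1/h)&\text{if $i$ is a midpoint},\\ h^{2k_i+1}&\text{otherwise.}\end{cases}$$

*Proof.* Put $X_0=0$ and $X_{d+1}=1$. Let $a<i<b$ be the neighbours of $i$ in $J\cup\{0,d+1\}$, and set

$$S=X_a,\quad T=X_b,\quad\Gamma=T-S,\quad\alpha=i-a,\quad\beta=b-i.$$

Given $Y$, the vector $(X_{a+1},\dots,X_{b-1})$ has density proportional to $\prod_l w_l(x_l)$ on $\{S\le x_{a+1}\le\dots\le x_{b-1}\le T\}$, where

$$w_l(x)=\exp\big((Y_lx-x^2/2)/\sigma^2\big).$$

Rescale the variables on each side of $x_i$ to $\triangle_{\alpha-1}$ and $\triangle_{\beta-1}$. The conditional density of $(X_i-S)/\Gamma$ then takes the form $z^{\alpha-1}(1-z)^{\beta-1}R(z)$, with

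$$\|R\|_{C^d(I)}\le\Xi:=C\exp\Big(C\sum_l|\varepsilon_l|\Big).$$

The variable $\Xi$ is square integrable and independent of $X$.

If $B\subset[S,T]$, we expand the conditional density of $X_i$ to order $d$ and use the vanishing moments of $g$. If $B$ contains $S$ or $T$, we bound the conditional probability of $B$. In the remaining case $B$ does not meet $[S,T]$. Hence

$$|\mathbb E_*[g_B(X_i)\mid Y]|\lesssim\Xi\Big[\mathbf 1_{\{B\subset[S,T]\}}\big(\tfrac h\Gamma\big)^{d+1}+\mathbf 1_{\{S\in B\}}\big(1\wedge\tfrac h\Gamma\big)^\alpha+\mathbf 1_{\{T\in B\}}\big(1\wedge\tfrac h\Gamma\big)^\beta\Big].$$

Suppose that $a,b\in J$, so that $k_i=\alpha\wedge\beta$. The density of $(S,\Gamma)$ at $(s,y)$ is $\lesssim y^{\alpha+\beta-1}$. The first term in the bracket has second moment

$$\lesssim\int_h^1(h/y)^{2d+2}y^{\alpha+\beta}\,dy\lesssim h^{\alpha+\beta+1}.$$

The second term has second moment

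$$\lesssim h^{\alpha+\beta+1}+h^{2\alpha+1}\int_h^1y^{\beta-\alpha-1}\,dy,$$

and the third is symmetric. All are $\lesssim h^{2k_i+1}$, except for a factor $\log(1/h)$ when $\alpha=\beta$.

If $a=0$, then $b\in J$ and $k_i=\beta$. The second term vanishes, and the others vanish unless $\Gamma=T\ge1/4$. The bound becomes $h^{2d+2}+h^{2\beta+1}$. The case $b=d+1$ follows by reflection. ∎

### 4.3 *Proof of Theorem 3.1*

**The cases $N=n$ and $N=n\log n$.** Choose $i$ with $k_i=k$, which is not a midpoint if $N=n$. Let $h=N^{-1/(2r+2k+1)}$, and take $M=\lfloor1/(2h)\rfloor$ non-overlapping intervals $B_m\subset[1/4,3/4]$ of length $h$. Put

$$u_\omega=\gamma h^r\sum_m\omega_mg_{B_m},\qquad f_\omega(x)=f_*(x)\,(1+u_\omega(x_i)).$$

We have $\int u_\omega q_i=0$ and $\|u_\omega\|_r\lesssim\gamma$, so $f_\omega\in\mathcal K$. The separation condition of Lemma 4.1 holds with $s_m\asymp\gamma^2h^{2r+1}$.

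The likelihood ratio of $Y$ with respect to its law under $f_*$ is $1+\mathbb E_*[u_\omega(X_i)\mid Y]\ge1/2$. By Lemma 4.2 and the choice of $h$, neighbouring laws are at squared Hellinger distance $\lesssim\gamma^2/n$. Lemma 4.1 applies, and $\sum s_m\asymp\gamma^2\mathfrak r_n$.

**The case $N=n/\log n$.** By reflection we may assume that $1\notin J$ and $2\in J$. We perturb the first factor and adjust the second so that the law of $(X_2,\dots,X_d)$ is unchanged. Let $h=N^{-1/(2r+3)}$ and $L=\log(1/h)$. For $1\le m\le\lfloor1/(2h)\rfloor-1$, put

$$B_m=[mh,(m+1)h],\qquad A_m=\gamma h^{r-1/2}(mL)^{-1/2},\qquad u_\omega=\sum_m\omega_mA_mg_{B_m}.$$

Then $\|u_\omega\|_r^2\lesssim\gamma^2\sum_m(mL)^{-1}\lesssim\gamma^2$. The running mean $\bar u_\omega(t)=\int_0^1u_\omega(tz)\,dz$ satisfies $\|\bar u_\omega\|_r\le2\|u_\omega\|_r$ by Minkowski's inequality. Define

$$f_\omega(x)=f_*(x)\,\frac{1+u_\omega(x_1)}{1+\bar u_\omega(x_2)} .$$

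Integration in $x_1$ shows that $f_\omega$ is a density, so $f_\omega\in\mathcal K$. On $\{x_1\le1/2<x_2\}$ the denominator equals one. Restricting the Hellinger integral to this set, we may take $s_m\asymp A_m^2h$. Thus $\sum s_m\asymp\gamma^2h^{2r}=\gamma^2\mathfrak r_n$.

Let $T=X_2$ and $R(s)=w_1(s)/\int_0^Tw_1-1/T$. On $[0,T]$ we have $|R|\lesssim\Xi$ and $|R''|\lesssim\Xi/T$, after enlarging the constant in $\Xi$. The likelihood ratio of $Y$ is

$$\mathcal L_\omega=1+\frac{\int_0^Tu_\omega R}{1+\bar u_\omega(T)}\ \ge\ \frac12 .$$

Change the entry $\omega_m$, and distinguish three cases.

- If $T<mh$, then $\mathcal L_\omega$ is unchanged.
- If $T>(m+1)h$, the denominator is unchanged. As $g$ is orthogonal to affine functions, the numerator changes by $\lesssim\Xi A_mh^3/T\le\Xi A_mh^2$.
- If $T\in B_m$, the numerator changes by $\lesssim\Xi A_mh$ and the denominator by $\lesssim A_mh/T$. The numerator is itself $\lesssim\Xi T$ in absolute value, so $\mathcal L_\omega$ changes by $\lesssim\Xi A_mh$.

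Since $\mathbb P_*(T\in B_m)\lesssim mh^2$, the squared Hellinger distance between the two laws is

$$\lesssim A_m^2\,mh^4=\gamma^2h^{2r+3}/L\lesssim\gamma^2/n.$$

Lemma 4.1 concludes the proof. ∎

### 4.4 *Proof of Proposition 3.3*

We use the usual moment matching argument. Fix $i\notin J$, and divide $[1/4,3/4]$ into $M=\lceil3\log n/\log\log n\rceil$ equal intervals $B_m$. Some non-zero combination $u$ of the $g_{B_m}$ is orthogonal to all polynomials of degree at most $M-2$. Scale it so that $\|u\|_r=\gamma$. The supports being disjoint, $\int u^2\gtrsim\gamma^2M^{-2r}$.

Let $\nu$ be the difference of two probability measures on $I^d$, or on $I$, with equal moments of degree less than $M-d$. Let $\phi$ be the density of $\mathcal N(0,\sigma^2\mathrm{Id})$. By the Cauchy-Schwarz inequality,

$$\|\nu*\phi\|_{L^1}^2\le\int\frac{(\nu*\phi)^2}{\phi}=\iint \exp\Big(\frac{x\cdot x'}{\sigma^2}\Big)\nu(dx)\nu(dx')\le4\sum_{e\ge M-d}\frac{(d/\sigma^2)^e}{e!}=o(n^{-2}).\tag{1}$$

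If $J=\emptyset$, compare $f_*$ with $f(x)=f_*(x)(1+u(x_i))$. Integrating a monomial of degree $e$ over the other variables gives a polynomial in $x_i$ of degree at most $e+d-1$. So (1) applies to $f-f_*$.

For separate samples, start from the marginals of $f_*$ and add $u$ to the $i$-th one. Denote the resulting densities and distribution functions by $\mathbf f_l$ and $\mathbf F_l$. Then $\mathbf F_{l-1}>\mathbf F_l$ on $(0,1)$. Following Butucea et al. (2015, Section 2), put $\eta_l=\mathbf f_l/(\mathbf F_{l-1}-\mathbf F_l)$ and

$$f(x)=\mathbf f_1(x_1)\prod_{l=2}^d\eta_l(x_l)\exp\Big(-\int_{x_{l-1}}^{x_l}\eta_l\Big)\mathbf 1_\triangle(x).$$

This density has marginals $\mathbf f_l$, by induction on $l$. Indeed, $\int_0^t\mathbf f_{l-1}(s)\exp(-\int_s^t\eta_l)\,ds$ and $\mathbf F_{l-1}-\mathbf F_l$ both solve $y'=\mathbf f_{l-1}-\eta_ly$ with $y(0)=0$.

For $u=0$ we have $\eta_l(t)=(d-l+1)/(1-t)$ and $f=f_*$. The perturbation changes $\mathbf f_1$ and the $\eta_l$ only on $[1/4,3/4]$, by functions of $W_r^2$ norm $\lesssim\gamma$. Hence $f\in\mathcal K$. Only the law of the $i$-th sample changes, and (1) applies to it.

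In both cases $\mathsf H^2(f,f_*)\gtrsim\int u^2$, by comparison of the $i$-th marginals. Since $\mathsf H^2$ is bounded by the $L^1$ distance, Lemma 4.1 applies to the pair $f_*,f$. ∎

## 5 CONSTRUCTION OF THE ESTIMATOR

We now assume (C). We estimate local averages of each $\ell_i$ by a minimum distance method, an idea which goes back to Wolfowitz (1957). The main work is to bound the difference between two such averages by differences of observable expectations.

Fix $\psi_0\ge0$ in $C_c^\infty((1/4,3/4))$ with integral one. We normalize the $\ell_i$ by $\int\psi_0\ell_i=0$. They are then determined by $f$, and uniformly bounded in $W_r^2$, hence in $C^d(I)$.

Given $f,\tilde f\in\mathcal K$ and a quantity $G$ depending on the density, we write $\tilde G$ for its value at $\tilde f$ and $\delta G=G-\tilde G$. In particular $\delta\mathbb E[\Phi(X)]=\int\Phi\,(f-\tilde f)$.

### 5.1 *Minimum distance estimation of a functional*

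**Definition 5.1.** A *probe* is a function $W(y)=\xi(y)\,w(y_J)$ together with an index $j\in J$. Here $\xi(y)$ is $1$, $y_m$ or $1-y_m$ for some $m$, and $w$ is a bounded measurable function of the exact components. We set

$$v(W)^2=\int_\triangle w(x_J)^2dx,\qquad |f-\tilde f|_W=\sup_{t\in I}\big|\delta\mathbb E[W(X)\mathbf 1_{\{X_j\le t\}}]\big| .$$

A real function of $(f,\tilde f)\in\mathcal K^2$ has *cost* $V$ if its absolute value is bounded by $\sum_W|f-\tilde f|_W$, for a finite family of probes which does not depend on $(f,\tilde f)$ and satisfies $\sum_Wv(W)\le V$.

Costs add under sums and scale under multiplication by constants. For $c\in C^1(I)$, the identity $c(x)=c(1)-\int c'(t)\mathbf 1_{\{x\le t\}}dt$ gives

$$\big|\delta\mathbb E[c(X_j)W(X)]\big|\le\Big(|c(1)|+\int|c'|\Big)\,|f-\tilde f|_W.\tag{2}$$

The function $c$ in (2) may depend on $(f,\tilde f)$.

**Lemma 5.2.** *Let $\theta$ be a real functional on $\mathcal K$ such that $\delta\theta$ has cost $V>0$. There is an estimator $\hat\theta$ with values in $\theta(\mathcal K)$, not depending on the error law, such that $\sup_{f\in\mathcal K}\mathbb E_f(\hat\theta-\theta(f))^2\lesssim V^2/n$.*

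*Proof.* For $f'\in\mathcal K$, define

$$C_n(f')=\sum_W\sup_t\Big|\frac1n\sum_{m=1}^nW(Y^m)\mathbf 1_{\{Y_j^m\le t\}}-\mathbb E_{f'}\big[W(X)\mathbf 1_{\{X_j\le t\}}\big]\Big|,$$

where $j$ is the index attached to $W$. By (C), each difference is centred when $f'=f$, and $\mathbb E_fW(Y)^2\lesssim v(W)^2$.

Symmetrize with random signs, sort the sample by $Y_j^m$ and apply Doob's inequality. Each supremum then has second moment at most $16\,\mathbb E_fW(Y)^2/n$. Therefore $\mathbb E_fC_n(f)^2\lesssim V^2/n$.

The criterion is continuous for the $L^1$ distance. Let $\check f$ be the first element of a fixed dense sequence in $\mathcal K$ with $C_n(\check f)\le\inf C_n+V/\sqrt n$, and put $\hat\theta=\theta(\check f)$. Then

$$|\hat\theta-\theta(f)|\le\sum_W|f-\check f|_W\le2C_n(f)+V/\sqrt n.\qquad∎$$

### 5.2 *Inversion of the conditional means*

Let $p_l=\exp(\ell_l)$, $P_0=Q_{d+1}=1$, and

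$$P_l(t)=\int_0^tp_lP_{l-1},\qquad Q_l(t)=\int_t^1p_lQ_{l+1}.$$

The density $f_j$ of $X_j$ is proportional to $p_jP_{j-1}Q_{j+1}$.

**Lemma 5.3.** *Let $j\in J$. Take either $G=\ell_i$ and $\nu=|i-j|+1$, or $G\in\{\log(p_jP_{j-1}),\log(p_jQ_{j+1})\}$ and $\nu=1$. For all $f,\tilde f\in\mathcal K$ and $\Psi\in C_c^\nu((0,1))$,*

$$\int\Psi'\,\delta G=\sum_{\xi,\varrho}\sum_{e=0}^\nu\delta\mathbb E\Big[\xi(X)\,\frac{c_{\xi,\varrho,e}\,\varrho^{e-2}\,\Psi^{(e)}}{q_j}(X_j)\Big].\tag{3}$$

*Here $\xi(x)$ ranges over the $x_m$ and $1-x_m$, and $\varrho(t)$ over $t$ and $1-t$. The functions $c_{\xi,\varrho,e}$ depend on $(f,\tilde f)$ but not on $\Psi$, and are uniformly bounded in $C^1(I)$. For $G=\ell_i$, the choice $\varrho(t)=t$ occurs only if $i\le j$, and $\varrho(t)=1-t$ only if $i\ge j$.*

*Proof.* Call a function depending on $f$ *regular* if it is bounded in $C^d(I)$ uniformly over $\mathcal K$. Call it a *unit* if it is also uniformly bounded below by a positive constant. The function

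$$t^{-l}P_l(t)=\int_{\triangle_l}\prod_{m\le l}p_m(tz_m)\,dz$$

is a unit, and so is $(1-t)^{l-d-1}Q_l(t)$. Hence $f_j/q_j$ and $\Lambda_l=tP_l'/P_l$, $l\ge1$, are units. We put $\Lambda_0=0$.

For $m\le l$, let $\mu_{m,l}(t)=\mathbb E[X_m\mid X_l=t]/t$, so that $\mu_{l,l}=1$. The same change of variables shows that $\mu_{m,l}$ is regular and that $1-\mu_{l,l+1}$ is a unit.

*Step 1: a recursion.* The product form gives

$$t\,\mu_{m,l+1}(t)P_l(t)=\int_0^ts\,\mu_{m,l}(s)P_l'(s)\,ds,\qquad m\le l.$$

Let $\mathcal D=t\,d/dt$. Differentiation yields $(1+\mathcal D)\mu_{m,l+1}=\Lambda_l(\mu_{m,l}-\mu_{m,l+1})$. In particular the left side is regular, and

$$\Lambda_l=\frac{(1+\mathcal D)\mu_{l,l+1}}{1-\mu_{l,l+1}},\qquad\mu_{m,l}=\mu_{m,l+1}+\frac{(1+\mathcal D)\mu_{m,l+1}}{\Lambda_l}.\tag{4}$$

From $\Lambda_i=tp_iP_{i-1}/P_i$ we also get

$$\mathcal D\ell_i=\mathcal D\log\Lambda_i-1+\Lambda_i-\Lambda_{i-1}.\tag{5}$$

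*Step 2: counting derivatives.* Put $F_m=\mu_{m,j}f_j/q_j$ for $m\le j$. For $0\le s\le d-1$, say that a function $\Phi$ depending on $f$ has *order* $s$ if, for all $f,\tilde f$, there are $c_{m,e}$ uniformly bounded in $C^{d-s}(I)$ such that

$$\int\Psi\,\delta\Phi\,\frac{dt}t=\sum_{m\le j}\sum_{e\le s}\int c_{m,e}\,(\mathcal D^e\Psi)\,\delta F_m\,\frac{dt}t\qquad\text{for all }\Psi\in C_c^s((0,1)).\tag{6}$$

Replace $\Psi$ by $c\Psi$ and use the Leibniz rule. This shows that (6) is preserved when $\delta\Phi$ is multiplied by a function $c$ bounded in $C^d(I)$. Now

$$\delta(\Phi_1\Phi_2)=\Phi_2\,\delta\Phi_1+\tilde\Phi_1\,\delta\Phi_2,\qquad\delta\frac1\Phi=-\frac{\delta\Phi}{\Phi\tilde\Phi},\qquad\delta\log\Phi=\delta\Phi\int_0^1\frac{dz}{z\Phi+(1-z)\tilde\Phi}.$$

So the regular functions of order $s$ are stable under sums and products, and under inverses and logarithms of units.

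The operator $\mathcal D$ is antisymmetric for $dt/t$. Hence, if $\Phi$ is regular and of order $s$, then $\mathcal D\Phi$ satisfies (6) with $s+1$ in place of $s$, with coefficients still bounded in $C^{d-s}(I)$.

*Step 3: conclusion.* The functions $\mu_{m,j}=F_m/F_j$ have order $0$. By (4) and descending induction, $\Lambda_l$ and $\mu_{m,l}$ have order $j-l$ for $1\le l<j$.

For $i<j$, (5) now shows that $\mathcal D\ell_i$ satisfies (6) with $s=j-i+1$ and coefficients bounded in $C^1(I)$. This includes $i=1$, because $\Lambda_0=0$. The same holds with $s=1$ for $\mathcal D\log P_{j-1}=\Lambda_{j-1}$, and for $\mathcal D\log f_j$ since $\delta\log f_j=\delta\log F_j$. Moreover, for $u\in C_c((0,1))$,

$$\int\Psi'\,\delta G=-\int\Psi\,\delta(\mathcal DG)\frac{dt}t,\qquad\int u\,\delta F_m\frac{dt}t=\delta\mathbb E\Big[\frac{X_m\,u(X_j)}{X_j^2\,q_j(X_j)}\Big].$$

As $\mathcal D^e\Psi$ is a linear combination of the $t^{e'}\Psi^{(e')}$ with $e'\le e$, we obtain (3) with $\varrho(t)=t$ for $\ell_i$ ($i<j$), $\log P_{j-1}$ and $\log f_j$. Reflection gives it with $\varrho(t)=1-t$ for $\ell_i$ ($i>j$) and $\log Q_{j+1}$.

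The remaining functions $G$ are linear combinations of $\log f_j$, $\log P_{j-1}$, $\log Q_{j+1}$ and constants. Constants do not contribute, since $\int\Psi'=0$. ∎

We record a bound which is uniform in the test function. Let $|f-\tilde f|_*$ be the sum of $|f-\tilde f|_W$ over all probes with $w=1$; it has cost $\lesssim1$. Put $\|\psi\|_{\nu,1}=\sum_{e\le\nu}\int|\psi^{(e)}|$.

Take $(G,\nu)$ as in Lemma 5.3, with a constant subtracted so that $\int\psi_0G=0$. If $\psi\in C^\nu$ is supported in $[\eta,1-\eta]$ with $\eta\le1/4$, then

$$\Big|\int\psi\,\delta G\Big|\lesssim\eta^{-d-2}\,\|\psi\|_{\nu,1}\,|f-\tilde f|_*.\tag{7}$$

This follows from (3) with $\Psi'=\psi-\psi_0\int\psi$, by applying (2) to each term.

### 5.3 *Local averages*

Fix $K\in C_c^\infty((1,2))$ with $\int K=1$ and $\int s^eK(s)\,ds=0$ for $1\le e<r$. For $h\le1/8$, let

$$K_{t,h}(s)=\begin{cases}h^{-1}K((s-t)/h),&t\le1/2,\\ h^{-1}K((t-s)/h),&t>1/2,\end{cases}\qquad\theta_{i,t,h}=\int K_{t,h}\,\ell_i .$$

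Taylor's formula bounds $|\theta_{i,t,h}-\ell_i(t)|$ by $Ch^{r-1}\int_{I\cap[t-2h,t+2h]}|\ell_i^{(r)}|$. Hence

$$\int_I(\theta_{i,t,h}-\ell_i(t))^2\,dt\lesssim h^{2r}.\tag{8}$$

Write $\rho(t)=\min(t,1-t)$.

**Lemma 5.4.** *For all $i$, $t$ and $h\le1/8$, the difference $\delta\theta_{i,t,h}$ has a cost $V$ with*

$$q_i(t)V^2\lesssim h^{-2k_i-1}(\rho(t)+h)^{k_i-2}.$$

*Proof.* Put $\tau=\rho(t)+h$. Apply (3) with $j\in J$ nearest to $i$ and $\Psi(s)=\int_0^s(K_{t,h}-\psi_0)$, and remove the coefficients $c_{\xi,\varrho,e}$ by (2). We obtain a bounded number of probes, with

$$v(W)^2\lesssim\int\varrho^{2e-4}\,|\Psi^{(e)}|^2/q_j,\qquad 0\le e\le k_i+1.$$

The function $\Psi$ is bounded. For $e\ge1$ we have $|\Psi^{(e)}|\lesssim h^{-e}\mathbf 1_{\operatorname{supp}K_{t,h}}+\mathbf 1_{[1/4,3/4]}$. By symmetry it suffices to treat $\varrho(s)=s$, in which case $j=i+k_i$.

If $t\le1/2$, then $\Psi$ is supported in $[2\tau/5,3/4]$ and $s\asymp\tau$ on the support of $K_{t,h}$. Thus $v(W)^2\lesssim\tau^{-j-2}(\tau/h)^{2k_i+1}$, while $q_i(t)\le\tau^{i-1}$.

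If $t>1/2$, then $\Psi$ is supported in $[1/4,1-2\tau/5]$. Thus $v(W)^2\lesssim\tau^{j-d}h^{-2k_i-1}$, while $q_i(t)\le\tau^{d-i}$. Both cases give the stated bound. ∎

### 5.4 *The gain at a midpoint*

**Lemma 5.5.** *Let $i$ be a midpoint and $\lambda=1/(8d+8)$. For $h$ small enough and $\rho(t)\ge h^\lambda$, the difference $\delta\theta_{i,t,h}$ has a cost $V$ with*

$$q_i(t)V^2\lesssim h^{-2k_i-1}/\log(1/h).$$

*Proof.* In this proof $k$ stands for $k_i$. Let $a=i-k$ and $b=i+k$, and note that $2k+1\le d$.

*Step 1: an identity.* The vector $(X_a,\dots,X_b)$ has density $\prod_{l=a}^b\pi_l(x_l)$ on the ordered simplex, where

$$\pi_a\propto p_aP_{a-1},\qquad\pi_l=p_l\ \ (a<l<b),\qquad\pi_b\propto p_bQ_{b+1}.$$

We normalize $\pi_a$ by $\int\psi_0\log\pi_a=0$. Set $z=\int\psi_0\log\pi_b$, $G_b=\log\pi_b-z$, and $G_l=\log\pi_l$ for $l<b$. Taking for $j$ the nearer of $a$ and $b$, we see that (7) applies to $G_l$, with $\nu\le k$ if $l\ne i$ and $\nu=k+1$ if $l=i$.

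For continuous functions $\varphi$ and $\chi$, define

$$U_a=\varphi,\quad U_{l+1}(s)=\int_0^s\pi_lU_l,\qquad R_b=\chi,\quad R_{l-1}(s)=\int_s^1\tilde\pi_lR_l .$$

We have $\delta\pi_l=\pi_l^*\,\delta\log\pi_l$ with $\pi_l^*=\int_0^1\pi_l^u\,\tilde\pi_l^{1-u}du$. Telescoping the difference of the two products gives

$$\delta\mathbb E[\varphi(X_a)\chi(X_b)]=\sum_{l=a}^b\int\psi_l\,\delta G_l+\delta z\int\psi_b,\qquad\psi_l=\pi_l^*U_lR_l.\tag{9}$$

Each $\psi_l$ vanishes to the left of the support of $\varphi$ and to the right of the support of $\chi$.

First take $\varphi=\chi=\psi_0$. The $\psi_l$ are then supported in $[1/4,3/4]$ and bounded in $C^d$, and $\int\psi_b\gtrsim1$. By (7) and (9), $\delta z$ has cost $\lesssim1$.

*Step 2: choice of $\chi$.* Put

$$\bar h=h^{1-\lambda},\quad L=\log(1/h),\quad A=t^{a-1},\quad B=(1-t)^{d-b},$$

and let $I_0=[t-2h,t+2h]$ and $I_1=[t-2h,t+\bar h]$. For small $h$ we have $\bar h\le\rho(t)/2$.

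Write $u\prec M$ if $|u^{(e)}|\lesssim Mh^{-e}$ on $I_1$ for $e\le d$, one order being lost each time we differentiate $u$. At most $k$ successive differentiations occur below, so all the bounds hold for $e\le k$. On $I_1$ we have $\pi_a\asymp A$, $\pi_a\prec A$, $\pi_b\asymp B$ and $\pi_b\prec B$. The same holds for their versions $\tilde\pi$ and $\pi^*$.

Let $\chi(s)=(s-t)^{-k}\zeta(s-t)$. Here $0\le\zeta\le1$ is smooth, equals $1$ on $[5h,\bar h/2]$, vanishes outside $[4h,\bar h]$, and satisfies $|\zeta^{(e)}|\lesssim h^{-e}$. Then

$$R_b\prec h^{-k},\qquad R_l\prec Bh^{-k}\bar h^{\,b-l}\quad(a\le l<b).\tag{10}$$

On $I_0$ we need more precision. There $R_b=0$, and for $i\le l<b$,

$$R_l(s)\asymp B\int\chi(y)(y-t)^{b-l-1}dy .$$

So on $I_0$ we have $R_i\asymp BL$, and $R_l\lesssim Bh^{i-l}$ for $l>i$. The relation $R_{l-1}'=-\tilde\pi_lR_l$ then gives $|R_i^{(e)}|\lesssim Bh^{-e}$ on $I_0$ for $1\le e\le d$.

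*Step 3: choice of $\varphi$.* Define

$$U_i=\frac{K_{t,h}}{\pi_i^*R_i},\qquad U_l=\frac{U_{l+1}'}{\pi_l}\quad(l=i-1,\dots,a),\qquad\varphi=U_a,$$

all extended by zero outside $I_0$. These functions satisfy the recursion of Step 1. By construction $\psi_i=K_{t,h}$, so the term $l=i$ in (9) is $\delta\theta_{i,t,h}$. Step 2 gives

$$\varphi\prec\frac{h^{-1-k}}{ABL},\qquad U_l\prec\frac{h^{-1-(i-l)}}{BL}\ \ (a<l\le i),\qquad U_l\prec\frac{h^{-1}\bar h^{\,l-i}}{BL}\ \ (i<l\le b).\tag{11}$$

*Step 4: the costs.* Each $\psi_l$ is supported in $I_1$, and $\psi_l\prec h^{-1}(\bar h/h)^{2k}$ by (10) and (11). Hence $\|\psi_l\|_{k,1}\lesssim h^{-k-d\lambda}$. Use (7) with $\eta=h^\lambda/2$, together with the bound on $\delta z$. The terms on the right of (9) other than $l=i$ then have total cost

$$\lesssim h^{-k-(2d+2)\lambda}=h^{-k-1/4}.$$

For the left side of (9), use the probe $W(y)=\mathbf 1_{I_0}(y_a)\chi(y_b)$ with index $a$. It does not depend on $(f,\tilde f)$, and

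$$v(W)^2\lesssim AB\,h\int_{4h}^{\bar h}y^{-2k}\,y^{2k-1}dy\lesssim ABhL .$$

By (11), $\int|\varphi'|\lesssim h^{-1-k}/(ABL)$. By (2), the left side of (9) therefore has cost $\lesssim(ABL\,h^{2k+1})^{-1/2}$. Since $q_i(t)\le AB\le1$, the lemma follows. ∎

### 5.5 *Proof of Theorem 3.2*

Let $\hat\ell_i(t)$ be the estimator of $\theta_{i,t,h_i(t)}$ given by Lemma 5.2, for piecewise constant bandwidths $h_i(t)$ chosen below. We use the probes of Lemma 5.5 where it applies, and those of Lemma 5.4 elsewhere. They depend measurably on $t$, so $\hat\ell_i$ is jointly measurable. It is also uniformly bounded. Define

$$\hat f_n(x)\propto\exp\Big(\sum_i\hat\ell_i(x_i)\Big)\mathbf 1_\triangle(x).$$

With $u(x)=\sum_i(\hat\ell_i-\ell_i)(x_i)$, which is bounded, we have

$$D(f\|\hat f_n)=\log\int \exp(u)f-\int uf\le\int(\exp(u)-1-u)f\lesssim\sum_i\int(\hat\ell_i-\ell_i)^2q_i .$$

It remains to bound $\mathcal R_i=\mathbb E_f\int(\hat\ell_i-\ell_i)^2q_i$. We use (8) for the bias, and Lemmas 5.2 and 5.4 for the stochastic error.

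**Exact components.** For $i\in J$, a constant bandwidth $h$ gives $\mathcal R_i\lesssim h^{2r}+1/(nh^2)$. The best choice yields $\mathcal R_i\lesssim n^{-2r/(2r+2)}=o(\mathfrak r_n)$.

**Noisy extreme components.** For $i\in\{1,d\}\setminus J$, a constant bandwidth gives

$$\mathcal R_i\lesssim h^{2r}+\frac1{nh^{2k_i+1}}\int_I(\rho+h)^{k_i-2}.$$

The integral is bounded if $k_i\ge2$, and is $\lesssim\log(1/h)$ if $k_i=1$.

**Noisy inner components.** Let $1<i<d$ and $i\notin J$. On $E_m=\{2^{-m-1}<\rho\le2^{-m}\}$, $m\ge1$, use the bandwidth $h_m=\min(2^{m/(4r)}h,1/8)$. There $q_i\le2^{-m}$, so the squared bias contributes $\lesssim2^{-m/2}h^{2r}$.

The stochastic error on $E_m$ contributes $\lesssim h_m^{-2k_i-1}/n$ if $h_m<1/8$, and $\lesssim2^{-m}/n$ otherwise. In both cases this is

$$\lesssim2^{-m/(2r)}\,h^{-2k_i-1}/n.\tag{12}$$

Summing over $m$ gives $\mathcal R_i\lesssim h^{2r}+1/(nh^{2k_i+1})$.

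**Midpoints.** Keep the same bandwidths. If $2^{-m}\ge h^{\lambda/3}$ and $h$ is small, then $h_m\le\sqrt h$ and $\rho\ge h_m^\lambda$ on $E_m$. For these $m$, Lemma 5.5 improves (12) by a factor $\log(1/h)$. The sum of (12) over the other $m$ is $\lesssim h^{\lambda/(6r)}h^{-2k_i-1}/n$. Hence

$$\mathcal R_i\lesssim h^{2r}+\frac1{nh^{2k_i+1}\log(1/h)} .$$

For $i\notin J$, let $N_i=n\log n$ if $i$ is a midpoint, $N_i=n/\log n$ if $i\in\{1,d\}$ and $k_i=1$, and $N_i=n$ otherwise. The choice $h=N_i^{-1/(2r+2k_i+1)}$ gives $\mathcal R_i\lesssim N_i^{-2r/(2r+2k_i+1)}$. For large $n$, the largest of these bounds is $\mathfrak r_n$. ∎

## 6 APPLICATION TO THE CHOICE OF MEASUREMENTS

Table 1 lists some consequences of Theorems 3.1 and 3.2. Its first line corresponds to a flaw whose length is measured exactly and whose depth is not.

Table 1: Minimax rates over $\mathcal K$ under Gaussian errors.

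| Dimension | Exact components $J$ | Rate |
|---|---|---|
| $d=2$ | $\{2\}$ | $(n/\log n)^{-2r/(2r+3)}$ |
| $d=3$ | $\{1,3\}$ | $(n\log n)^{-2r/(2r+3)}$ |
| $d=4$ | $\{1,4\}$ | $n^{-2r/(2r+3)}$ |
| $d=4$ | $\{2,3\}$ | $(n/\log n)^{-2r/(2r+3)}$ |
| $d\ge5$, odd | $\{(d+1)/2\}$ | $n^{-2r/(2r+d)}$ |
| $d\ge3$ | $\{d\}$ | $n^{-2r/(2r+2d-1)}$ |

Suppose that $s$ components can be measured exactly, with $1\le s<d$. Each of them is within distance $k$ of at most $2k+1$ ranks. The smallest possible value of $k$ is therefore $\lceil(d-s)/(2s)\rceil$, and it is reached by spreading the exact components evenly. In particular, the term $2k+1$ in the exponent can be kept bounded across dimensions if and only if the proportion $s/d$ stays bounded away from zero.

## 7 CONCLUSIONS

For densities of product form with regularity $r>d$, the univariate rate is lost as soon as one component carries a Gaussian error. A polynomial rate survives if one component remains exact and the components are recorded together. Its exponent is determined by $r$ and by the largest distance in rank to an exact component. Knowing that the errors are Gaussian, with a given variance, does not improve it.

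Several restrictions remain. The constants depend on $d$. The estimator uses $r$ and $\kappa$, and we make no claim about its computational cost. The errors must be centred on the scale on which $X$ lies in $\triangle$, and detection thresholds are not modelled. The last two points would have to be addressed before the method is applied to inspection data.

## REFERENCES

Barron, A. R. & C.-H. Sheu (1991). Approximation of density functions by sequences of exponential families. *The Annals of Statistics 19*, 1347–1369.

Birgé, L. (1999). Interval censoring: a nonasymptotic point of view. *Mathematical Methods of Statistics 8*, 285–298.

Butucea, C., J.-F. Delmas, A. Dutfoy, & R. Fischer (2015). Nonparametric estimation of distributions of order statistics with application to nuclear engineering. In *Proceedings of ESREL 2015*.

Butucea, C., J.-F. Delmas, A. Dutfoy, & R. Fischer (2018a). Maximum entropy distribution of order statistics with given marginals. *Bernoulli 24*, 115–155.

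Butucea, C., J.-F. Delmas, A. Dutfoy, & R. Fischer (2018b). Fast adaptive estimation of log-additive exponential models in Kullback-Leibler divergence. *Electronic Journal of Statistics 12*. arXiv:1604.06304.

Carroll, R. J. & P. Hall (1988). Optimal rates of convergence for deconvolving a density. *Journal of the American Statistical Association 83*, 1184–1186.

Cho, J., Y. Luo, & R. Xiao (2024). Deconvolution from two order statistics. arXiv:2403.17777.

Comte, F. & C. Lacour (2013). Anisotropic adaptive kernel deconvolution. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 49*, 569–609.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *The Annals of Statistics 19*, 1257–1272.

Ferguson, T. S. (1967). On characterizing distributions by properties of order statistics. *Sankhyā A 29*, 265–278.

Gassiat, É., S. Le Corff, & L. Lehéricy (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *The Annals of Statistics 50*, 303–323.

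Groeneboom, P. & J. A. Wellner (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Basel: Birkhäuser.

Hall, W. J. & J. A. Wellner (1981). Mean residual life. In *Statistics and Related Topics*, pp. 169–184. Amsterdam: North-Holland.

Meister, A. (2007). Deconvolving compactly supported densities. *Mathematical Methods of Statistics 16*, 63–76.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

Wolfowitz, J. (1957). The minimum distance method. *The Annals of Mathematical Statistics 28*, 75–88.

Woodroofe, M. (1985). Estimating a distribution function with truncated data. *The Annals of Statistics 13*, 163–177.
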